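\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,natbib,hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bZ}{\boldsymbol{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lim}{Lim}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\title{The exact minimax risk of H\"older regression in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
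We find the limit of the minimax integrated risk over H\"older classes when the sample size $n$ is polynomial in the dimension $d$. Suppose the covariates are i.i.d., and are either Gaussian or have a density bounded away from zero and infinity on an interval. Let $\lambda$ be the spectral gap of their law. For every smoothness $\beta\in(0,1]$, every $p\in[1,\infty)$ and every fixed integer $k\geq2$, the minimax risk for the $p$th power of the $L_p$ loss converges, when $d^{k-1}\ll n\ll d^k$, to
\[
\Bigl(\frac L2\Bigr)^p\Bigl(\frac{8}{k\lambda}\Bigr)^{\beta p/2}\,\frac{\Gamma((\beta p+1)/2)}{\sqrt\pi},
\]
where $L$ is the H\"older constant. A similar formula holds for every concave modulus of continuity, and one estimator attains it for all moduli at once. In contrast to Pinsker's theorem, linear estimators need not attain the limit, even under squared loss. The upper bound rests on a sharp, dimension-free structure theorem: conditionally on boundedly many polynomials with interactions of order less than $k$, a H\"older function of independent variables concentrates as if its argument were Gaussian with variance $1/(k\lambda)$. We deduce the exact power of $d$ in the metric entropy and the sample complexity of these classes.
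\end{abstract}

\section{Introduction}\label{sec:intro}

Few nonparametric problems have a minimax risk that is known with an explicit constant. The two classical examples are ellipsoids under integrated squared loss~\citep{pinsker,nussbaum} and H\"older classes under supremum loss~\citep{korostelev,donoho}. In both, a linear estimator is asymptotically optimal. H\"older classes under integrated loss are covered by neither theory.

\citet{young} showed that high dimension can make a H\"older constant explicit. Using an augmented van Trees inequality, that paper obtains the exact pointwise squared risk as $d\to\infty$ with $(\log n)/d\to\infty$. This regime requires a superexponential sample size. Under integrated loss, far fewer observations are already useful. \citet{bk} proved that the minimax integrated squared risk over $1$-Lipschitz functions has order $\log d/\log n$ for Gaussian and uniform designs when $d^5\leq n\leq e^{c\sqrt d\log d}$. Their upper and lower bounds differ by an unspecified constant. For polynomial sample sizes, \citet{lu} obtained exact constants for the ellipsoids generated by inner product kernels on the sphere.

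We determine the exact risk at polynomial sample sizes for all H\"older exponents $\beta\leq1$ and all $L_p$ losses with $p<\infty$. When $(\beta,p)=(1,2)$, the class lies in a Sobolev ellipsoid, and the sharp upper bound comes from the spectral truncation used by \citet{bk}. The general case needs a different argument, since the constant can lie strictly below the risk of every linear estimator. We show that it is governed by Gaussian isoperimetry, even when the design is not Gaussian.

\subsection{The regression problem, and outline of our contributions}\label{sec:setup}

Let $\mu$ be either the standard normal law on $I=\R$, or a law on a compact interval $I$ whose density is bounded away from zero and infinity. Its spectral gap is
\[
\lambda:=\inf\Bigl\{\int(h')^2\,d\mu:\ h\text{ Lipschitz},\ \Var_\mu(h)=1\Bigr\}>0.
\]
Thus $\lambda=1$ for $N(0,1)$ and $\lambda=\pi^2$ for $\mathrm{Unif}[0,1]$. Write $\mu_d:=\mu^{\otimes d}$, and let $\|\cdot\|_p$ and $\dist_p$ denote the norm and distance in $L_p(\mu_d)$. The Euclidean norm is $|\cdot|$, and $Z$ is a standard normal variable, with density $\gamma$.

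A \emph{modulus} is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. The functions with modulus $\omega$ form the class
\[
\cH_d(\omega):=\bigl\{f:I^d\to\R:\ |f(x)-f(y)|\leq\omega(|x-y|)\text{ for all }x,y\bigr\},
\]
and $\cH_d^0(\omega)$ consists of those with $\int f\,d\mu_d=0$. H\"older classes correspond to $\omega(t)=Lt^\beta$ with $\beta\in(0,1]$. We observe $n$ independent pairs $(X_i,Y_i)$ with
\begin{equation}\label{eq:model}
Y_i=f(X_i)+\varepsilon_i,\qquad X_i\sim\mu_d,\qquad \varepsilon_i\,|\,X_i\sim N(0,\sigma^2),
\end{equation}
and study
\[
R_{n,d}:=\inf_{\hat f}\sup_{f\in\cH_d(\omega)}\E_f\|\hat f-f\|_p^p ,
\]
where the infimum is over all measurable estimators. Throughout, $\mu$, $\omega$, $\sigma>0$, $p\in[1,\infty)$ and $k\in\N=\{1,2,\ldots\}$ are fixed.

Our contributions are as follows.
\begin{enumerate}[label=(\roman*)]
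\item We show that $R_{n,d}$ converges to a staircase whose steps occur at the integer powers of $d$. The heights are $r_k^p$, where
\begin{equation}\label{eq:rk}
r_k:=\frac12\Bigl\{\E\Bigl[\omega\Bigl(\frac{2|Z|}{\sqrt{k\lambda}}\Bigr)^p\Bigr]\Bigr\}^{1/p}.
\end{equation}
\item We show that $r_k$ is also the exact worst-case error in approximating $\cH_d^0(\omega)$ by functions of boundedly many polynomials with interactions of order less than $k$.
\item We deduce the exact order in $d$ of the metric entropy and the sample complexity, and show that linear estimators can be strictly suboptimal.
\end{enumerate}
These are the subjects of Sections~\ref{sec:risk}, \ref{sec:structure} and~\ref{sec:applications} respectively. All proofs are in Appendix~\ref{app}.

\section{The exact minimax risk}\label{sec:risk}

Put $D_0:=\log d$ and $D_j:=d^j$ for $j\geq1$.

\begin{theorem}[Exact risk at polynomial sample sizes]\label{thm:main}
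In model~\eqref{eq:model}, let $d\to\infty$ along any sequence, with $n=n_d$.
\begin{enumerate}[label=(\roman*)]
\item If $n/D_k\to0$, then $\liminf R_{n,d}\geq r_k^p$.
\item If $n/D_{k-1}\to\infty$, then there are estimators $\hat f$, not depending on $\omega$, such that for every modulus $\omega$,
\[
\limsup\sup_{f\in\cH_d(\omega)}\E_f\|\hat f-f\|_p^p\leq r_k^p .
\]
\end{enumerate}
In particular, $R_{n,d}\to r_k^p$ whenever $D_{k-1}\ll n\ll D_k$.
\end{theorem}

The theorem covers $n=d^{\kappa+o(1)}$ for every non-integer $\kappa>0$, with $k=\lceil\kappa\rceil$. The limit does not involve the noise level, and it depends on the design only through $\lambda$. Adapting to the modulus costs nothing, even in the constant.

\begin{example}[H\"older classes]
For $\omega(t)=Lt^\beta$,
\[
r_k^p=\Bigl(\frac L2\Bigr)^p\Bigl(\frac{8}{k\lambda}\Bigr)^{\beta p/2}\frac{\Gamma((\beta p+1)/2)}{\sqrt\pi}.
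\]
For instance, with uniform design on $[0,1]^d$ and $\beta=1/2$, the minimax mean integrated squared error tends to $L^2/\sqrt{2\pi^3k}$.
\end{example}

\begin{example}[Lipschitz classes]
For $\omega(t)=Lt$, the limit is the $p$th absolute moment of $N(0,L^2/(k\lambda))$. The modulus $\omega(t)=\min(Lt,2B)$ describes the $L$-Lipschitz functions of oscillation at most $2B$. For it, the limit is the same moment of this normal variable clipped to $[-B,B]$.
\end{example}

\subsection{The augmentation function behind the constant}

Our lower bound uses a random regression function close to $\varphi(G)$, where $\varphi:\R\to\R$ is odd and $G$ is a Gaussian combination of $\binom dk$ interaction terms. At a typical point $x$, the value $G(x)$ is nearly standard normal, and the sample carries Fisher information $\cI=O(n/d^k)$ about it.

For a scalar parameter $t$ with prior $\gamma$, the augmented van Trees bound on the squared risk of estimating $\varphi(t)$ takes the form
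\[
\frac{\bigl(\int\varphi'\alpha\bigr)^2}{\int\{\cI\alpha^2+(\alpha')^2\}/\gamma},
\]
where $\alpha$ is the augmentation function; see \citet{young}, and \citet{bmz} for earlier weighted bounds of this type. As $\cI\to0$, the classical choice $\alpha=\gamma$ gives $(\E\varphi'(Z))^2$, which is less than $\Var\varphi(Z)$ unless $\varphi$ is linear. The choice $\alpha(t)=\int_t^\infty\varphi\gamma$ recovers the whole variance. This calculation serves only as motivation, since we treat all $p$ together by a total variation bound. It does, however, identify the problem to solve, which is to make $\varphi(Z)$ as dispersed as the modulus allows.

\begin{theorem}[Extremal dispersion in Gaussian space]\label{thm:extremal}
Let $\bZ$ be a standard Gaussian vector in $\R^m$, and let $F:\R^m\to\R$ have modulus $\omega$. Then
\[
\inf_{c\in\R}\E|F(\bZ)-c|^p\leq 2^{-p}\,\E\bigl[\omega(2|Z|)^p\bigr].
\]
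The function $\varphi_\omega(z):=\tfrac12\sgn(z)\,\omega(2|z|)$ has modulus $\omega$, and equality holds for $F(z)=\varphi_\omega(z_1)$.
\end{theorem}

Gaussian isoperimetry reduces this to $m=1$. We then symmetrize the level sets of the optimal augmentation function. The profile $\varphi_\omega$ and the pairing of points on a level set are familiar from the Korneichuk--Stechkin lemma~\citep{korneichuk}. The symmetrization is a weighted P\'olya--Szeg\H{o} argument of the kind studied by \citet{brock}.

\section{The structure of H\"older functions}\label{sec:structure}

The main difficulty in Theorem~\ref{thm:main} is to show that no function is harder to estimate than those of the form $\varphi(G)$.

The \emph{order} of a polynomial on $\R^d$ is the largest number of distinct variables in one of its monomials. Its \emph{height} is the largest power to which a single variable is raised. Let $\cW_{d,m}$ be the set of polynomials $W$ of height at most $m$ with $\|W\|_2\leq m$ that
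\begin{itemize}
\item have order at most $k-1$, if $k\geq2$;
\item have order at most $1$ and depend on at most $m$ variables, if $k=1$.
\end{itemize}
Define
\[
\cM_{d,m}:=\bigl\{\Psi(W_1,\ldots,W_m):\ W_1,\ldots,W_m\in\cW_{d,m},\ \ \Psi:\R^m\to[-m,m]\text{ is $m$-Lipschitz}\bigr\}.
\]
These are multi-index models with polynomial indices. They increase with $m$, and for fixed $m$ their metric entropy at any fixed scale is $O(D_{k-1})$.

\begin{theorem}[Structure theorem]\label{thm:structure}
For every modulus $\omega$, every $p\in[1,\infty)$ and every $k\in\N$,
\[
\lim_{m\to\infty}\ \sup_{d\in\N}\ \sup_{f\in\cH_d^0(\omega)}\dist_p(f,\cM_{d,m})=r_k .
\]
\end{theorem}

The number of indices needed to reach error $r_k+\eta$ is therefore bounded independently of $d$ and $f$. The estimator in Theorem~\ref{thm:main} selects an element of a finite net of $\cM_{d,m}$, with $m$ growing slowly.

To prove Theorem~\ref{thm:structure}, we first approximate $f$ by a function of boundedly many polynomials of two kinds. Those of the first kind lie in $\cW_{d,m}$. Those of the second kind have order at least $k$, and are nearly Gaussian and nearly independent of the first kind. For Gaussian polynomials, such decompositions go back to \citet{ds}; see also \citet{dmn} and \citet{jones}. We use a limiting form modelled on those of \citet{hmp} and \citet{assaad}, and prove the product-space version that we need.

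A decomposition in $L_2$ does not by itself retain any pointwise smoothness. The key step is to show that the modulus survives, and improves from $\omega(t)$ to $\omega(t/\sqrt{k\lambda})$ in the Gaussian variables. For this we construct vector fields of length asymptotically at most $1/\sqrt{k\lambda}$ that move the Gaussian variables at unit speed and leave the others fixed. Integration by parts along these fields transfers Lipschitz bounds. We then recover a general modulus from its uniform Lipschitz approximations, following the method of intermediate approximation of \citet{korneichuk}. Finally, we apply Theorem~\ref{thm:extremal} conditionally on the polynomials of the first kind.

\section{Applications to entropy, sample size and linear estimation}\label{sec:applications}

Let $H_d(\epsilon)$ be the logarithm of the smallest number of $L_p(\mu_d)$ balls of radius $\epsilon$ that cover $\cH_d^0(\omega)$. Let $n_d(\epsilon)$ be the smallest $n$ with $R_{n,d}\leq\epsilon^p$.

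\begin{theorem}[Exact exponents]\label{thm:entropy}
If $r_{k+1}<\epsilon<r_k$, then $H_d(\epsilon)\asymp d^k$ and $n_d(\epsilon)\asymp d^k$ as $d\to\infty$.
\end{theorem}

For H\"older classes $r_k=r_1k^{-\beta/2}$, so for $\epsilon<r_1$ the exponent is $\lfloor(r_1/\epsilon)^{2/\beta}\rfloor$, unless $(r_1/\epsilon)^{2/\beta}$ is an integer. For $(\beta,p)=(1,2)$, \citet{bk} determined this exponent up to a constant factor.

Next, let $R_{n,d}^{\mathrm{lin}}$ be the minimax risk among estimators of the form $\sum_iY_i\,w_i(\cdot\,;X_1,\ldots,X_n)$. This includes series, nearest neighbour, local polynomial and kernel ridge estimators whose tuning does not depend on the responses.

\begin{theorem}[Linear estimators]\label{thm:linear}
Let $\mu=N(0,1)$, $p=2$ and $\omega(t)=Lt^\beta$, and put
\[
c_\beta:=\frac{(\pi/2)^{2\beta}}{(2\beta+1)\,\E|Z|^{2\beta}}.
\]
For every $c<c_\beta$ and every sufficiently large fixed $k$, we have $\liminf R_{n,d}^{\mathrm{lin}}\geq c\,r_k^2$ whenever $n/d^k\to0$.
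\end{theorem}

Since $c_{1/4}=1.016\ldots>1$, Theorem~\ref{thm:main} cannot be proved in general with linear estimators, even for squared loss.

\section{Discussion}

At polynomial sample sizes, the minimax risk over a H\"older class reduces to a one-dimensional Gaussian extremal problem. The sample size sets the order $k$ of the interactions that cannot be learned, and the design sets their smallest frequency $\sqrt{k\lambda}$.

Several questions remain open. When $n\asymp d^k$, Theorem~\ref{thm:main} places all limit points of the risk in $[r_{k+1}^p,r_k^p]$, but does not identify them. Our compactness argument gives no rate of convergence and treats only fixed $k$. It therefore does not reach the superpolynomial sample sizes of \citet{bk} or \citet{young}. We have not treated smoothness $\beta>1$. Finally, our estimator uses exhaustive search, and we do not know whether $r_k^p$ can be attained in polynomial time in general.

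\begin{thebibliography}{99}
\bibitem[Assaad(2026)]{assaad} Assaad, O.~J. (2026). Weak limits of multiple Wiener integrals: representation, extraction, and realization. arXiv:2608.12492.
\bibitem[Bizeul and Klartag(2025)]{bk} Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
\bibitem[Bobrovsky et~al.(1987)]{bmz} Bobrovsky, B.~Z., Mayer-Wolf, E. and Zakai, M. (1987). Some classes of global Cram\'er--Rao bounds. \emph{Ann. Statist.}, 15:1421--1438.
\bibitem[Borell(1975)]{borell} Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30:207--216.
\bibitem[Brock(1999)]{brock} Brock, F. (1999). Weighted Dirichlet-type inequalities for Steiner symmetrization. \emph{Calc. Var. Partial Differential Equations}, 8:15--25.
\bibitem[De et~al.(2017)]{dmn} De, A., Mossel, E. and Neeman, J. (2017). Noise stability is computable and approximately low-dimensional. In \emph{32nd Computational Complexity Conference}.
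\bibitem[De and Servedio(2014)]{ds} De, A. and Servedio, R.~A. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. In \emph{46th ACM Symposium on Theory of Computing}.
\bibitem[de~Jong(1990)]{dejong} de~Jong, P. (1990). A central limit theorem for generalized multilinear forms. \emph{J. Multivariate Anal.}, 34:275--289.
\bibitem[Donoho(1994)]{donoho} Donoho, D.~L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. \emph{Probab. Theory Related Fields}, 99:145--170.
\bibitem[Gromov and Milman(1983)]{gm} Gromov, M. and Milman, V.~D. (1983). A topological application of the isoperimetric inequality. \emph{Amer. J. Math.}, 105:843--854.
\bibitem[Herry et~al.(2024)]{hmp} Herry, R., Malicet, D. and Poly, G. (2024). Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749.
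\bibitem[Jones(2026)]{jones} Jones, C. (2026). Regularity lemma for Gaussian polynomials. arXiv:2610.16180.
\bibitem[Korneichuk(1991)]{korneichuk} Korneichuk, N. (1991). \emph{Exact Constants in Approximation Theory}. Cambridge University Press.
\bibitem[Korostelev(1993)]{korostelev} Korostelev, A.~P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. \emph{Theory Probab. Appl.}, 38:737--743.
\bibitem[Lepski et~al.(1999)]{lns} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253.
\bibitem[Lu et~al.(2024)]{lu} Lu, W., Ding, J., Zhang, H. and Lin, Q. (2024). On the Pinsker bound of inner product kernel regression in large dimensions. arXiv:2409.00915.
\bibitem[Nualart and Peccati(2005)]{np} Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.}, 33:177--193.
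\bibitem[Nussbaum(1985)]{nussbaum} Nussbaum, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. \emph{Ann. Statist.}, 13:984--997.
\bibitem[Pinsker(1980)]{pinsker} Pinsker, M.~S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.}, 16:120--133.
\bibitem[Sudakov and Tsirelson(1978)]{st} Sudakov, V.~N. and Tsirelson, B.~S. (1978). Extremal properties of half-spaces for spherically invariant measures. \emph{J. Soviet Math.}, 9:9--18.
\bibitem[Young(2026)]{young} Young, E.~H. (2026). The augmented van Trees inequality. arXiv:2603.04686.
\end{thebibliography}

\appendix
\section{Proofs of results}\label{app}

Constants $C$ may change from line to line, and never depend on $n$, $d$ or $f$. Let $e_0=1,e_1,e_2,\ldots$ be the orthonormal polynomials of $\mu$. The products $\prod_ie_{\kappa_i}(x_i)$, indexed by multi-indices $\kappa$, form an orthonormal basis of $L_2(\mu_d)$. We begin with four standard facts.

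\begin{lemma}\label{lem:basic}
For $M>0$, put $\delta(M):=\frac12\sup_{t\geq0}\{\omega(t)-Mt\}\in[0,\infty]$.
\begin{enumerate}[label=(\roman*)]
\item Every $f\in\cH_d(\omega)$ is uniformly within $\delta(M)$ of an $M$-Lipschitz function. Moreover, $\delta(M)\to0$ as $M\to\infty$, and $\omega(t)=\inf\{Mt+2\delta(M):M>0\text{ rational}\}$.
\item For each $s<\infty$, we have $\sup_d\sup_{f\in\cH_d^0(\omega)}\|f\|_s<\infty$.
\item For each $\eta>0$ there is a $J$ such that, for all $d$, every $f\in\cH_d(\omega)$ is within $\eta$ in $L_2(\mu_d)$ of a polynomial of order and height at most $J$.
\item For $s\in[2,\infty)$, polynomials $V$ of order and height at most $J$ satisfy $\|V\|_s\leq C_{s,J}\|V\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose $\delta(M)<\infty$. The function $\inf_y\{f(y)+M|x-y|\}$ is $M$-Lipschitz and lies between $f-2\delta(M)$ and $f$, so it suffices to add $\delta(M)$ to it. For $u>0$, concavity gives $\omega(t)\leq\omega(u)(1+t/u)$. Hence $2\delta(M)\leq\omega(u)$ for $M\geq\omega(u)/u$, and $\delta(M)\to0$. By definition $\omega(t)\leq Mt+2\delta(M)$. If $M_0\geq0$ is a supergradient of $\omega$ at $t>0$, then $2\delta(M)\leq\omega(t)-M_0t$ for all $M>M_0$. Letting $M\downarrow M_0$ proves the formula.

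(ii) The Poincar\'e inequality tensorizes, so $\mu_d$ has spectral gap at least $\lambda$. It follows that centred $M$-Lipschitz functions $g$ satisfy $\|g\|_s\leq CsM/\sqrt\lambda$ for $s\geq1$~\citep{gm}. Now use (i).

(iii) There are $\eta_J\to0$ such that $\sum_{j>J}\langle h,e_j\rangle^2\leq\eta_J\int(h')^2\,d\mu$ for all Lipschitz $h$. In the Gaussian case $\eta_J=1/(J+1)$. In the other case this follows from the compactness of the embedding $H^1(I)\subset L_2(I)$. Let $g$ be $M$-Lipschitz, with coefficients $g_\kappa$. Applying this inequality and the Poincar\'e inequality in each variable, and summing, gives
\[
\sum_{\max_i\kappa_i>J}g_\kappa^2\leq\eta_JM^2,\qquad \sum_\kappa\#\{i:\kappa_i\neq0\}\,g_\kappa^2\leq M^2/\lambda .
\]
Choose $M$ large using (i), and then choose $J$ large.

(iv) Write $V-\int V\,d\mu_d=\sum_i\sum_{j=1}^Je_j(x_i)V_{ij}(x_1,\ldots,x_{i-1})$. The outer sum has martingale difference terms, so the inequalities of Burkholder and Minkowski bound its squared $L_s$ norm by $C\sum_{i,j}\|V_{ij}\|_s^2$. The $V_{ij}$ have smaller order than $V$, and $\sum_{i,j}\|V_{ij}\|_2^2=\Var V$. Induction on the order completes the proof.
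\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

This proof uses Theorem~\ref{thm:extremal} and the upper bound in Theorem~\ref{thm:structure}, both of which are proved below independently of it.

We start with the lower bound. Fix $M>\sqrt{k\lambda}$. By truncation and mollification, there is a $\psi\in C^2(\R)$, with $\psi,\psi',\psi''$ bounded, such that
\[
\int\psi\,d\mu=0,\qquad\int\psi^2\,d\mu=1,\qquad\lambda':=\int(\psi')^2\,d\mu<M^2/k .
\]
Let $N:=\binom dk$, and let $\theta=(\theta_S)$ be a standard Gaussian vector indexed by the $k$-subsets of $[d]:=\{1,\ldots,d\}$. Put
\[
G_\theta(x):=N^{-1/2}\sum_{|S|=k}\theta_S\prod_{i\in S}\psi(x_i).
\]
Random multilinear polynomials also underlie the entropy bounds of \citet{bk}. Let $\Pi$ be the metric projection in $L_2(\mu_d)$ onto the closed convex set of $M$-Lipschitz functions on $I^d$.

\begin{lemma}\label{lem:lipschitz}
As $d\to\infty$, $\E\|G_\theta-\Pi G_\theta\|_2^2\to0$.
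\end{lemma}

\begin{proof}
Write $G:=G_\theta=P(u)$, where $u=(\psi(x_i))_{i\leq d}$ and $P(u)=H(u,\ldots,u)$ for a symmetric $k$-linear form $H$. For fixed vectors $w_1,\ldots,w_k$, the variable $H(w_1,\ldots,w_k)$ is centred Gaussian, and Cauchy--Schwarz gives
\begin{equation}\label{eq:varH}
\Var H(w_1,\ldots,w_k)\leq N^{-1}|w_1|^2\cdots|w_k|^2 .
\end{equation}
The unit sphere has a $1/(2k)$-net of size at most $(1+4k)^d$. The supremum of $|H|$ over unit vectors is at most twice its maximum over $k$-tuples from this net. A union bound therefore shows that this supremum is at most $C\sqrt{d/N}$ on an event $\mathcal E$ of probability tending to one. On $\mathcal E$,
\[
\|\nabla^2P(u)\|_{\mathrm{op}}\leq Cd^{-1/2}\qquad\text{whenever }\max_i|u_i|\leq\sup|\psi| .
\]
(For $k=1$ the Hessian vanishes.) Put $A(x):=\max_i|\partial_iP(u)|$. By the chain rule, on $\mathcal E$ the function $A$ is $Cd^{-1/2}$-Lipschitz, and $\|\nabla^2G\|_{\mathrm{op}}\leq C(A+d^{-1/2})$.

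Choose $\sqrt{k\lambda'}<M_1<M_2<M$. Take Lipschitz functions $\chi_1,\chi_2:[0,\infty)\to[0,1]$ such that $\chi_1$ equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, while $\chi_2$ equals $1$ on $[0,M_1]$ and $0$ on $[M_2,\infty)$. Let $\tilde G$ be $G$ clipped to $[-d^{1/16},d^{1/16}]$. Define $g:=0$ off $\mathcal E$, and on $\mathcal E$ define
\[
g:=\tilde G\,\chi_1(d^{1/8}A)\,\chi_2(|\nabla G|).
\]
This function is locally Lipschitz, and almost everywhere
\[
|\nabla g|\leq M_2+Cd^{1/16}\bigl(d^{-3/8}+d^{-1/8}\bigr).
\]
Hence $g$ is $M$-Lipschitz for large $d$.

Now let $X\sim\mu_d$ be independent of $\theta$. By~\eqref{eq:varH}, each $\partial_iP(u)$ has variance $O(1/d)$ given $X$. Thus $\E A(X)^4=O(1/d)$, and $A(X)\leq d^{-1/8}$ with probability tending to one. Given $X$, the vector $\nabla G(X)$ is centred Gaussian. Its covariance has operator norm $O(1/d)$, again by~\eqref{eq:varH}, and trace
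\[
N^{-1}\sum_{|S|=k}\ \sum_{i\in S}\psi'(X_i)^2\prod_{j\in S\setminus\{i\}}\psi(X_j)^2 ,
\]
where $X_i$ here denotes a coordinate of $X$. This is a U-statistic with bounded kernel and mean $k\lambda'$. Consequently $|\nabla G(X)|^2$ has conditional variance $O(1/d)$ and tends to $k\lambda'$ in probability. Also $\E G(X)^4\leq C$. It follows that $\mathbb P\{g(X)\neq G(X)\}\to0$. Since $|G-g|\leq|G|$, Cauchy--Schwarz gives $\E\|G-g\|_2^2\to0$, and $\|G-\Pi G\|_2\leq\|G-g\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix $K>0$, and consider the modulus $\omega_K(t):=\min\{\omega(t/M),Kt,K\}$. By Theorem~\ref{thm:extremal}, $\varphi:=\varphi_{\omega_K}$ has modulus $\omega_K$. Thus $\varphi$ is $K$-Lipschitz and $f_\theta:=\varphi(\Pi G_\theta)\in\cH_d(\omega)$. Since $\Pi$ is a contraction in $L_2(\mu_d)$,
\begin{equation}\label{eq:contract}
\|f_\theta-f_{\theta'}\|_2\leq K|\theta-\theta'|/\sqrt N .
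\end{equation}
Draw $\theta$ as above and generate the data from $f_\theta$. As $|\varphi|\leq K/2$, it suffices to bound the Bayes risk of estimators with $|\hat f|\leq K/2$. Uniformly over these, Lemma~\ref{lem:lipschitz} gives
\begin{equation}\label{eq:bayes}
\E\|\hat f-f_\theta\|_p^p=\int\E\bigl|\hat f(x)-\varphi(G_\theta(x))\bigr|^p\,d\mu_d(x)+o(1).
\end{equation}
Fix $x$, and write $G_\theta(x)=s(x)\langle\theta,w\rangle$, where $w=w(x)$ is a unit vector and
\[
s(x)^2=N^{-1}\sum_{|S|=k}\prod_{i\in S}\psi(x_i)^2,\qquad s(x)\geq0.
\]
Then $Z:=\langle\theta,w\rangle$ is standard normal and independent of $\theta^\circ:=\theta-Zw$. By~\eqref{eq:contract}, the Kullback--Leibler divergence between the laws of the data under $f_\theta$ and $f_{\theta^\circ}$ is at most $nK^2Z^2/(2\sigma^2N)$. Their total variation distance is therefore at most $K|Z|\sqrt{n/N}/(2\sigma)$.

If the data are generated from $f_{\theta^\circ}$, then $\hat f(x)$ is independent of $Z$. Moreover, $\E|c-\varphi(s(x)Z)|^p$ is minimized at $c=0$, by symmetry and convexity. The loss is bounded by $K^p$, so
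\[
\E\bigl|\hat f(x)-\varphi(G_\theta(x))\bigr|^p\geq\E|\varphi(s(x)Z)|^p-\frac{K^{p+1}}{2\sigma}\sqrt{n/N}.
\]
The U-statistic $s^2$ tends to $1$ in $\mu_d$-probability, and $n/N\to0$. Hence~\eqref{eq:bayes} yields
\[
\liminf R_{n,d}\geq\E|\varphi(Z)|^p=2^{-p}\,\E\bigl[\omega_K(2|Z|)^p\bigr].
\]
Let $K\to\infty$, and then let $M\downarrow\sqrt{k\lambda}$.
\end{proof}

For the upper bound we need to select from a finite set without losing a constant factor in $L_p$. We estimate the loss through trigonometric approximation, a device used by \citet{lns}.

\begin{lemma}\label{lem:select}
Let $n\geq2$, and let $\cN$ be a non-empty finite set of measurable functions $I^d\to[-m,m]$. There is an estimator, depending only on $(\cN,m,p,\sigma)$, such that for every modulus $\omega$ and every $f\in\cH_d(\omega)$,
\[
\E_f\|\hat f-f\|_p^p\leq\Bigl\{\dist_p\Bigl(f-\int f\,d\mu_d,\ \cN\Bigr)+\frac C{\sqrt n}\Bigr\}^p+\frac Cm+B_m\sqrt{\frac{\log(2|\cN|)}n}.
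\]
Here $C$ depends only on $(\omega,\mu,p,\sigma)$, and $B_m$ only on $(m,p,\sigma)$.
\end{lemma}

\begin{proof}
Let $\bar Y$ be the mean of the first $\lfloor n/2\rfloor$ responses, and put $h:=f-\bar Y$. By Lemma~\ref{lem:basic}(ii) and the Marcinkiewicz--Zygmund inequality,
\begin{equation}\label{eq:mean}
\Bigl(\E\Bigl|\bar Y-\int f\,d\mu_d\Bigr|^{p+1}\Bigr)^{1/(p+1)}\leq\frac C{\sqrt n},\qquad\E\|h\|_{p+1}^{p+1}\leq C .
\end{equation}
Extend $|t|^p$ periodically from $[-2m,2m]$ to $\R$. Choose a finite sum $\Lambda(t)=\sum_jc_j\cos(\xi_jt)$ that is uniformly within $1/m$ of this extension, and put
\[
\Lambda^\sigma(t):=\sum_jc_j\exp(\sigma^2\xi_j^2/2)\cos(\xi_jt).
\]
Then $\Lambda^\sigma$ is bounded and $\E\Lambda^\sigma(t+\varepsilon_i)=\Lambda(t)$. Let $\hat g\in\cN$ minimize the average of $\Lambda^\sigma(Y_i-\bar Y-g(X_i))$ over the remaining observations, and set $\hat f:=\bar Y+\hat g$.

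Given $\bar Y$, this average has mean $\int\Lambda(h-g)\,d\mu_d$. By Hoeffding's inequality, its largest deviation from that mean over $g\in\cN$ has expectation at most $\frac12B_m\sqrt{\log(2|\cN|)/n}$, for a suitable $B_m$. The periodic extension lies between $0$ and $|t|^p$. Also, $|h-g|>2m$ implies $|h|>m$ and $|h-g|\leq2|h|$. Therefore, for all $g\in\cN$,
\[
\Bigl|\int\Lambda(h-g)\,d\mu_d-\|h-g\|_p^p\Bigr|\leq\frac{1+2^p\|h\|_{p+1}^{p+1}}m .
\]
By the definition of $\hat g$, it follows that
\[
\E\|\hat g-h\|_p^p\leq\E\min_{g\in\cN}\|g-h\|_p^p+C/m+B_m\sqrt{\log(2|\cN|)/n}.
\]
Minkowski's inequality and~\eqref{eq:mean} finish the proof.
\end{proof}

\begin{lemma}\label{lem:net}
For fixed $m$ and $\eta>0$, and all $d\geq2$, the class $\cM_{d,m}$ contains an $\eta$-net in $L_p(\mu_d)$ of log-cardinality at most $C_{m,\eta}D_{k-1}$.
\end{lemma}

\begin{proof}
The class is uniformly bounded, so it suffices to treat $p=2$. For $k\geq2$, the set $\cW_{d,m}$ is a Euclidean ball of radius $m$ in dimension $O(d^{k-1})$. For $k=1$, it is a union of at most $d^m$ such balls of dimension at most $m^2+1$. In either case it has entropy $O(D_{k-1})$ at each fixed scale. Moving each $W_j$ by at most $\eta'$ moves $\Psi(W_1,\ldots,W_m)$ by at most $m^{3/2}\eta'$. Finally, $(W_1,\ldots,W_m)$ lies outside $[-b,b]^m$ with probability at most $m^3/b^2$. On this cube the admissible $\Psi$ have a finite uniform net that does not depend on $d$, by the Arzel\`a--Ascoli theorem.
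\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\cN_{d,m}$ be the $1/m$-net from Lemma~\ref{lem:net}. Take the largest $m\leq n$ for which
\[
B_m\sqrt{\log(2|\cN_{d,m}|)/n}\leq1/m,
\]
or $m=1$ if there is none. This choice does not involve $\omega$, and $m\to\infty$ because $n/D_{k-1}\to\infty$. By Theorem~\ref{thm:structure}, every $f\in\cH_d^0(\omega)$ is within $r_k+o(1)$ of $\cN_{d,m}$, uniformly in $f$. Now apply Lemma~\ref{lem:select}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:extremal}}

\begin{proof}[Proof of Theorem~\ref{thm:extremal}]
For $z\geq z'\geq0$, subadditivity and concavity of $\omega$ give
\[
\tfrac12\{\omega(2z)-\omega(2z')\}\leq\omega(z-z'),\qquad\tfrac12\{\omega(2z)+\omega(2z')\}\leq\omega(z+z').
\]
So $\varphi_\omega$ has modulus $\omega$. The law of $\varphi_\omega(Z)$ is symmetric, so the optimal $c$ is $0$, and equality holds.

Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality~\citep{borell,st} states that if a Borel set has standard Gaussian measure at least $\Phi(z)$, then its closed $t$-neighbourhood has measure at least $\Phi(z+t)$. Define
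\[
\varphi(z):=\inf\bigl\{c:\mathbb P(F(\bZ)\leq c)\geq\Phi(z)\bigr\}.
\]
Then $\varphi$ is non-decreasing, and $\varphi(Z)$ has the law of $F(\bZ)$. Applying isoperimetry to $\{F\leq\varphi(z)\}$ gives $\varphi(z+t)\leq\varphi(z)+\omega(t)$. It therefore suffices to prove the bound for $\varphi$.

By replacing $\varphi(z)$ with $\varphi(z)+\eta z$ and $\omega(t)$ with $\omega(t)+\eta t$, and letting $\eta\downarrow0$ at the end, we may assume that $\varphi$ is an increasing bijection of $\R$. After subtracting a constant, we may also assume that $\int\sgn(\varphi)|\varphi|^{p-1}\gamma=0$. Define the augmentation function
\[
\alpha(z):=\int_z^\infty\sgn(\varphi)|\varphi|^{p-1}\gamma .
\]
It vanishes at $\pm\infty$, increases strictly up to the zero $z_0$ of $\varphi$, and then decreases strictly. For $0<s<\alpha(z_0)$, let $y(s)<z_0<x(s)$ be the two solutions of $\alpha=s$. Put
\[
A:=\varphi(x)>0,\qquad B:=-\varphi(y)>0,\qquad\ell:=x-y.
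\]
The function $\ell$ is continuously differentiable and decreases from $\infty$ to $0$. Changing variables on each side of $z_0$ gives
\begin{equation}\label{eq:levels}
\E|\varphi(Z)|^p=-\int\varphi\alpha'=\int_0^{\alpha(z_0)}(A+B)\,ds .
\end{equation}
Differentiating $\alpha(x)=\alpha(y)=s$ gives $|x'|A^{p-1}=1/\gamma(x)$ and $|y'|B^{p-1}=1/\gamma(y)$. Since $|\ell'|=|x'|+|y'|$, H\"older's inequality yields
\[
(A+B)^{1-1/p}|\ell'|^{1/p}\geq\gamma(x)^{-1/p}+\gamma(y)^{-1/p}\geq2\{\gamma(x)\gamma(y)\}^{-1/(2p)}\geq2\gamma(\ell/2)^{-1/p},
\]
where the last step uses $x^2+y^2\geq\ell^2/2$. Raise this to the power $p$, multiply by $A+B$, and use $A+B\leq\omega(\ell)$. We obtain
\[
A+B\leq2^{-p}\,\omega(\ell)^p\,\gamma(\ell/2)\,|\ell'| .
\]
By~\eqref{eq:levels},
\[
\E|\varphi(Z)|^p\leq2^{-p}\int_0^\infty\omega(\ell)^p\gamma(\ell/2)\,d\ell=2^{-p}\,\E\bigl[\omega(2|Z|)^p\bigr].\qedhere
\]
\end{proof}

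\subsection{Proof of Theorem~\ref{thm:structure}}

We first construct the vector fields, then prove the decomposition, and finally transfer the modulus.

Fix a height $J$. An \emph{array of order $q$} is a symmetric real function $a$ on $([d]\times[J])^q$ that vanishes whenever two of its arguments have the same first component. Let $|a|$ be its Euclidean norm, and put
\[
U_a(x):=\sum a\bigl((i_1,j_1),\ldots,(i_q,j_q)\bigr)\,e_{j_1}(x_{i_1})\cdots e_{j_q}(x_{i_q}).
\]
Arrays of order $0$ are constants. We have $\|U_a\|_2^2=q!\,|a|^2$. Every polynomial of height at most $J$ is uniquely a sum of such terms with distinct orders. We call these terms its \emph{components}; they are orthogonal.

For $0<s<q$, the $s$th \emph{flattening} of $a$ is the matrix whose rows are indexed by the first $s$ arguments and whose columns are indexed by the rest. For $q\geq2$, let $[a]$ be the largest operator norm of a flattening. For $q=1$, let $[a]$ be the largest absolute entry of $a$.

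Let $\rho$ be the density of $\mu$, and for $j\geq1$ put
\[
\tau_j(t):=\frac1{\rho(t)}\int_t^{\sup I}e_j\rho .
\]
This is a polynomial in the Gaussian case, and is bounded otherwise. Integration by parts gives
\begin{equation}\label{eq:ibp1}
\int e_jh\,d\mu=\int\tau_jh'\,d\mu
\end{equation}
for locally Lipschitz $h$ whose derivative has polynomial growth. For an array of order $q\geq1$, write $a_{ij}:=a((i,j),\cdot)$. Then $U_{a_{ij}}$ does not depend on $x_i$, and
\[
U_a=\sum_{i,j}e_j(x_i)U_{a_{ij}},\qquad\partial_iU_a=q\sum_je_j'(x_i)U_{a_{ij}}.
\]
Define a vector field $TU_a$ by
\[
(TU_a)_i:=\sum_j\tau_j(x_i)U_{a_{ij}},
\]
and extend $T$ linearly to all centred polynomials. Increasing $J$ changes neither $T$ nor $[a]$.

Part (iii) of the next lemma is a contraction estimate of the kind used in central limit theorems for multilinear forms~\citep{dejong,np}.

\begin{lemma}\label{lem:field}
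\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $V$ is a centred polynomial, then $\int Vh\,d\mu_d=\int\langle TV,\nabla h\rangle\,d\mu_d$ for every locally Lipschitz $h$ whose gradient has polynomial growth.
\item If all components of $V$ have order at least $k$, then $\int|TV|^2\,d\mu_d\leq\|V\|_2^2/(k\lambda)$.
\item If $a$ and $b$ are arrays of orders $q\geq q'\geq1$, then each of
\[
\langle TU_a,\nabla U_b\rangle,\qquad\langle\nabla U_a,TU_b\rangle,\qquad\langle TU_a,TU_b\rangle
\]
has standard deviation at most $C_{q,J}[a]\,|b|$ under $\mu_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply~\eqref{eq:ibp1} in the variable $x_i$ to each term $e_j(x_i)U_{a_{ij}}$.

(ii) Given real numbers $c_1,\ldots,c_J$, put $\tau:=\sum_jc_j\tau_j$, and let $h$ be a primitive of $\tau$. By~\eqref{eq:ibp1} and the Poincar\'e inequality,
\[
\int\tau^2\,d\mu=\int h\sum_jc_je_j\,d\mu\leq|c|\Bigl(\frac1\lambda\int\tau^2\,d\mu\Bigr)^{1/2}.
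\]
Thus $\int\tau^2\,d\mu\leq|c|^2/\lambda$. Write $V=\sum_{q\geq k}U_{a^q}$, where $a^q$ has order $q$. Integrating $(TV)_i^2$ first in $x_i$ gives
\[
\int|TV|^2\,d\mu_d\leq\frac1\lambda\sum_{i,j}\Bigl\|\sum_qU_{a^q_{ij}}\Bigr\|_2^2=\frac1\lambda\sum_q(q-1)!\,|a^q|^2\leq\frac{\|V\|_2^2}{k\lambda}.
\]

(iii) Expand any one of the three expressions. Group its terms according to the labels in $[J]$, and according to which coordinate indices of $a$ coincide with which coordinate indices of $b$. The number of groups depends only on $q$ and $J$. In each group some number $c\geq1$ of indices coincide, since the inner product identifies the first two. With the labels suppressed, the group is a constant multiple of
\[
\sum a(\mathbf i,\mathbf u)\,b(\mathbf i,\mathbf v)\prod_{t\leq c}h_t(x_{i_t})\prod_{t\leq q-c}e_{j_t}(x_{u_t})\prod_{t\leq q'-c}e_{l_t}(x_{v_t}),
\]
where all the indices in $(\mathbf i,\mathbf u,\mathbf v)$ are distinct. Each $h_t$ is a product of two functions among the $e_j$, $e_j'$ and $\tau_j$, and so lies in $L_2(\mu)$.

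Split each $h_t$ into its mean and a centred function, and expand again. Consider a term in which the mean is taken at $s$ positions. Write $\mathbf i=(\mathbf i^\circ,\mathbf i^*)$, with $\mathbf i^\circ\in[d]^s$ at those positions. Up to a constant factor, this term is a sum over distinct $(\mathbf i^*,\mathbf u,\mathbf v)$ of products of centred functions of the corresponding coordinates, with coefficients
\[
K(\mathbf i^*,\mathbf u,\mathbf v)=\sum_{\mathbf i^\circ\in[d]^s}a(\mathbf i^\circ,\mathbf i^*,\mathbf u)\,b(\mathbf i^\circ,\mathbf i^*,\mathbf v).
\]
No restriction on $\mathbf i^\circ$ is needed, because $a$ and $b$ vanish at repeated coordinates. If $s=q$, the term is constant. Otherwise its $L_2$ norm is at most $C|K|$, since products involving different sets of coordinates are orthogonal and each set occurs a bounded number of times.

Let $A_{\mathbf i^*}$ be the matrix with entries $a(\mathbf i^\circ,\mathbf i^*,\mathbf u)$, with rows indexed by $\mathbf i^\circ$ and columns by $\mathbf u$. Then
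\[
|K|\leq|b|\max_{\mathbf i^*}\|A_{\mathbf i^*}\|_{\mathrm{op}} .
\]
If $0<s<q$, then $A_{\mathbf i^*}$ is a submatrix of the $s$th flattening of $a$. If $s=0$, then $\mathbf i^*$ contains at least one index, so $A_{\mathbf i^*}$ is part of a row of the first flattening when $q\geq2$, and a single entry when $q=1$. In every case $\|A_{\mathbf i^*}\|_{\mathrm{op}}\leq[a]$.
\end{proof}

Now fix a sequence of dimensions $(d_\nu)_{\nu\in\N}$ and a free ultrafilter on $\N$. We write $\Lim$ for limits along the ultrafilter. A \emph{polynomial sequence} is a sequence $V=(V_\nu)$ of polynomials on $\R^{d_\nu}$ with bounded orders, heights and $L_2$ norms. By Lemma~\ref{lem:basic}(iv), these sequences form an algebra, with finite seminorms $\|V\|_s:=\Lim\|V_\nu\|_s$ for $1\leq s<\infty$. We call a polynomial sequence
\begin{itemize}
\item \emph{simple} if, for some $m$, we have $V_\nu\in\cW_{d_\nu,m}$ for all $\nu$;
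\item \emph{regular} if $V_\nu=U_{a_\nu}$ for arrays of a fixed order $q\geq k$ with $\Lim[a_\nu]=0$.
\end{itemize}
The regular sequences of a given order form a vector space.

\begin{lemma}\label{lem:decomposition}
Let $V$ be a polynomial sequence, $s\in[1,\infty)$ and $\eta>0$. Then $V$ is within $\eta$, in $\|\cdot\|_s$, of a polynomial with fixed real coefficients in finitely many simple and regular sequences.
\end{lemma}

\begin{proof}
Let $\cA$ be the set of polynomial sequences that have this property for all $s$ and $\eta$. By H\"older's inequality, $\cA$ is an algebra. We show by induction on $q$ that it contains all polynomial sequences of order at most $q$, whatever their height. For $q<k$ these sequences are simple. So let $q\geq k$, and fix $J$.

Let $\mathbf H$ be the space of polynomial sequences $(U_{a_\nu})$, with $a_\nu$ an array of order $q$ and height $J$, modulo those with $\|V\|_2=0$. As an ultraproduct of Hilbert spaces, $\mathbf H$ is a Hilbert space. By Lemma~\ref{lem:basic}(iv), the elements of $\mathbf H$ that belong to $\cA$ form a well-defined closed subspace $\mathbf A$. It suffices to show that every $V=(U_{a_\nu})$ orthogonal to $\mathbf A$ is regular. Indeed, such a $V$ then lies in $\mathbf A$, and hence is zero, so that $\mathbf A=\mathbf H$.

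If $q=1$, then $k=1$. Let $(i_\nu,j_\nu)$ locate a largest absolute entry of $a_\nu$. The sequence $(e_{j_\nu}(x_{i_\nu}))$ is simple, so it is orthogonal to $V$. This says that $\Lim[a_\nu]=0$.

If $q\geq2$, fix $0<t<q$. Let $b_\nu$ and $c_\nu$ be unit left and right singular vectors for the largest singular value of the $t$th flattening of $a_\nu$, or zero if $a_\nu=0$. They are linear combinations of columns and of rows respectively, so they are arrays of orders $t$ and $q-t$. By induction, $(U_{b_\nu})$ and $(U_{c_\nu})$ belong to $\cA$, and hence so does their product. The components of the product of order less than $q$ also belong to $\cA$ by induction. Therefore its component of order $q$ belongs to $\cA$. This component arises only from pairs of terms with disjoint sets of coordinates, so it has height at most $J$ and lies in $\mathbf A$. Consequently
\[
0=\Lim\int U_{a_\nu}U_{b_\nu}U_{c_\nu}\,d\mu_{d_\nu}=q!\,\Lim\langle a_\nu,b_\nu\otimes c_\nu\rangle .
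\]
The last inner product is the operator norm of the $t$th flattening. Thus $V$ is regular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
The limit exists because $\cM_{d,m}$ increases with $m$. Suppose that it exceeds $r_k+\epsilon$ for some $\epsilon>0$. Then there are $d_\nu$ and $f_\nu\in\cH^0_{d_\nu}(\omega)$ with
\begin{equation}\label{eq:contra}
\dist_p(f_\nu,\cM_{d_\nu,\nu})>r_k+\epsilon\qquad\text{for all }\nu .
\end{equation}
We regard functions on $I^{d_\nu}$ as random variables under $\mu_{d_\nu}$. Fix $\eta\in(0,1)$.

\emph{Step 1: passing to the limit.} By Lemma~\ref{lem:basic}(ii), (iii) and Lemma~\ref{lem:decomposition}, there are a vector $\bW_\nu=(W_{\nu,i})_{i\leq m_1}$ of simple sequences, a vector $\bZ_\nu=(Z_{\nu,l})_{l\leq m_2}$ of regular sequences, and a polynomial $Q$, such that
\[
\Lim\|f_\nu-Q(\bW_\nu,\bZ_\nu)\|_2\leq\eta .
\]
Apply Gram--Schmidt within each order, and discard sequences of zero seminorm. After changing $Q$ accordingly, we may assume that $\Lim\E[Z_{\nu,l}Z_{\nu,j}]=\delta_{lj}$.

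Each moment of $(\bW_\nu,\bZ_\nu,f_\nu)$ is bounded in $\nu$. By Prokhorov's theorem, this vector converges in law along the ultrafilter to some $(\bW,\bZ,F)$. Expectations of continuous functions of polynomial growth converge too. Put
\[
\bar F(w,z):=\E[F\,|\,\bW=w,\bZ=z].
\]
Conditional expectation is an orthogonal projection, so $\|F-\bar F(\bW,\bZ)\|_2\leq\eta$. For every $s<\infty$, the $L_s$ norm of this difference is at most $2\|F\|_s$, which Lemma~\ref{lem:basic}(ii) bounds independently of $\eta$. Using $\|h\|_p^p\leq\|h\|_2\|h\|_{2p-2}^{p-1}$ when $p>2$, we obtain
\begin{equation}\label{eq:Fbar}
\|F-\bar F(\bW,\bZ)\|_p\leq C\eta^{1/p},
\end{equation}
with $C$ independent of $\eta$. If $m_2=0$, Steps 2 and 3 are not needed.

\emph{Step 2: integration by parts.} We claim that, in $L_2$ along the ultrafilter,
\begin{equation}\label{eq:brackets}
\langle TZ_{\nu,l},\nabla W_{\nu,i}\rangle\to0,\qquad
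\langle TZ_{\nu,l},\nabla Z_{\nu,j}\rangle\to\delta_{lj},\qquad
\langle TZ_{\nu,l},TZ_{\nu,j}\rangle\to\Sigma_{lj},
\end{equation}
where $\Sigma$ is a constant positive semi-definite matrix with eigenvalues at most $1/(k\lambda)$.

The variances tend to zero by Lemma~\ref{lem:field}(iii). For the first expression, no component of $W_{\nu,i}$ has larger order than $Z_{\nu,l}$. For the other two, we let the regular sequence of larger order play the role of $U_a$.

By Lemma~\ref{lem:field}(i), the first two means are $\E[Z_{\nu,l}W_{\nu,i}]$ and $\E[Z_{\nu,l}Z_{\nu,j}]$. The former vanishes unless $k=1$ and $Z_{\nu,l}$ has order $1$. In that case it tends to zero, because $W_{\nu,i}$ has boundedly many non-zero coefficients and those of $Z_{\nu,l}$ tend to zero uniformly. The bound on $\Sigma$ follows by applying Lemma~\ref{lem:field}(ii) to fixed linear combinations of the $Z_{\nu,l}$. This proves~\eqref{eq:brackets}.

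Let $g_\nu$ be $M$-Lipschitz functions with bounded $L_2$ norms, and let $\zeta:\R^{m_1}\times\R^{m_2}\to\R^{m_2}$ be smooth and compactly supported. Apply Lemma~\ref{lem:field}(i) with $V=Z_{\nu,l}$ and $h=g_\nu\,\zeta_l(\bW_\nu,\bZ_\nu)$, and sum over $l$. The chain rule and the first two limits in~\eqref{eq:brackets} give
\[
\E\bigl[g_\nu\{\langle\bZ_\nu,\zeta\rangle-\dv_z\zeta\}\bigr]=\E\Bigl\langle\nabla g_\nu,\sum_l\zeta_l\,TZ_{\nu,l}\Bigr\rangle+o(1),
\]
where $\zeta$ and its derivatives are evaluated at $(\bW_\nu,\bZ_\nu)$. By the third limit, $|\sum_l\zeta_lTZ_{\nu,l}|^2-\zeta^\top\Sigma\zeta\to0$ in $L_1$. Therefore
\begin{equation}\label{eq:stein}
\Bigl|\Lim\E\bigl[g_\nu\{\langle\bZ_\nu,\zeta\rangle-\dv_z\zeta\}\bigr]\Bigr|\leq\frac M{\sqrt{k\lambda}}\,\E|\zeta(\bW,\bZ)| .
\end{equation}

We will use~\eqref{eq:stein} with $\zeta(w,z)=\chi(w)\xi(z)$. Letting $\chi\geq0$ range over smooth compactly supported functions gives a conditional statement for almost every $w$. Letting $\xi$ range over a countable family that is $C^1$-dense among smooth fields supported in each ball, we may choose the exceptional set of $w$ independently of $\xi$.

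First take $g_\nu=1$ and $M=0$. For almost every $w$, the conditional law $\pi_w$ of $\bZ$ satisfies
\[
\int\{\langle z,\xi(z)\rangle-\dv\xi(z)\}\,d\pi_w(z)=0
\]
for all smooth compactly supported $\xi$. This says that $e^{|z|^2/2}\pi_w$ has zero distributional gradient. Hence $\bZ$ is standard Gaussian and independent of $\bW$. Denote its density by $\gamma_{m_2}$.

\emph{Step 3: transferring the modulus.} Let $M>0$ be rational, with $\delta(M)<\infty$. By Lemma~\ref{lem:basic}(i), there are $M$-Lipschitz $g_\nu$ with $|f_\nu-g_\nu|\leq\delta(M)$. Along the ultrafilter, $(\bW_\nu,\bZ_\nu,f_\nu,g_\nu)$ converges in law, with moments, to some $(\bW,\bZ,F,G_M)$ with $|F-G_M|\leq\delta(M)$. The function $\bar G_M(w,z):=\E[G_M\,|\,\bW=w,\bZ=z]$ then satisfies
\begin{equation}\label{eq:close}
|\bar F-\bar G_M|\leq\delta(M)\qquad\text{almost everywhere}.
\end{equation}
By~\eqref{eq:stein}, for almost every $w$ and all smooth compactly supported $\xi$,
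\[
\Bigl|\int\bar G_M(w,z)\dv(\gamma_{m_2}\xi)(z)\,dz\Bigr|\leq\frac M{\sqrt{k\lambda}}\int|\gamma_{m_2}\xi|\,dz .
\]
Every smooth compactly supported vector field has the form $\gamma_{m_2}\xi$. By duality, the distributional gradient of $\bar G_M(w,\cdot)$ is bounded by $M/\sqrt{k\lambda}$. So $\bar G_M(w,\cdot)$ agrees almost everywhere with an $M/\sqrt{k\lambda}$-Lipschitz function.

There are only countably many $M$. Hence, by~\eqref{eq:close} and Lemma~\ref{lem:basic}(i), for almost every $w$ and all $z,z'$ outside a null set,
\[
|\bar F(w,z)-\bar F(w,z')|\leq\inf_M\Bigl\{\frac{M|z-z'|}{\sqrt{k\lambda}}+2\delta(M)\Bigr\}=\omega\Bigl(\frac{|z-z'|}{\sqrt{k\lambda}}\Bigr).
\]
Extending by uniform continuity, we see that $\bar F(w,\cdot)$ has a version on $\R^{m_2}$ with modulus $\omega(\cdot/\sqrt{k\lambda})$.

\emph{Step 4: conclusion.} Theorem~\ref{thm:extremal} gives $\inf_c\E|\bar F(w,\bZ)-c|^p\leq r_k^p$ for almost every $w$. Enumerate the rationals, and let $\Psi_0(w)$ be the first $c$ for which this expectation is at most $(r_k+\eta)^p$. Then $\Psi_0$ is measurable, and by independence
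\[
\|\bar F(\bW,\bZ)-\Psi_0(\bW)\|_p\leq r_k+\eta .
\]
In particular $\Psi_0(\bW)\in L_p$, so there is a bounded Lipschitz $\Psi$ with $\|\Psi(\bW)-\Psi_0(\bW)\|_p\leq\eta$. Together with~\eqref{eq:Fbar}, this gives
\[
\Lim\|f_\nu-\Psi(\bW_\nu)\|_p=\|F-\Psi(\bW)\|_p\leq r_k+2\eta+C\eta^{1/p}.
\]
But $\Psi(\bW_\nu)\in\cM_{d_\nu,\nu}$ for all large $\nu$. For small $\eta$ this contradicts~\eqref{eq:contra}. The limit in the theorem is therefore at most $r_k$.

If the limit were some $r<r_k$, the proof of Theorem~\ref{thm:main}(ii) would give $\limsup R_{n,d}\leq r^p$ for $D_{k-1}\ll n\ll D_k$. This contradicts Theorem~\ref{thm:main}(i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropy}}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Apply Theorem~\ref{thm:structure} and Lemma~\ref{lem:net} with $k+1$ in place of $k$. Since $\epsilon>r_{k+1}$, they give $H_d(\epsilon)=O(d^k)$.

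Suppose that $H_d(\epsilon)=o(d^k)$ along a subsequence. Clip the centres of a minimal cover to $[-m,m]$. By Lemma~\ref{lem:basic}(ii), this increases the covering radius by at most $Cm^{-1/p}$. Choose $n$ with $1+H_d(\epsilon)\ll n\ll d^k$. Along the subsequence, Lemma~\ref{lem:select} gives
\[
\limsup R_{n,d}\leq(\epsilon+Cm^{-1/p})^p+C/m .
\]
For large $m$ this is less than $r_k^p$, contradicting Theorem~\ref{thm:main}(i).

If $n_d(\epsilon)/d^k\to0$ along a subsequence, we again contradict Theorem~\ref{thm:main}(i). If $n_d(\epsilon)/d^k\to\infty$ along a subsequence, choose $n<n_d(\epsilon)$ with $n/d^k\to\infty$. Then $R_{n,d}>\epsilon^p>r_{k+1}^p$, which contradicts Theorem~\ref{thm:main}(ii) with $k+1$ in place of $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $\varphi:\R\to\R$ have modulus $\omega$ and Hermite expansion $\sum_jb_je_j$. We first show that
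\begin{equation}\label{eq:tail}
\liminf R_{n,d}^{\mathrm{lin}}\geq\sum_{j\geq k}b_j^2 .
\end{equation}
Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$, and put $f_v(x):=\varphi(\langle v,x\rangle)\in\cH_d(\omega)$. Fix $J\geq k$, and let $P$ be the orthogonal projection onto the span of the monomials $x^S:=\prod_{i\in S}x_i$ with $k\leq|S|\leq J$. For $|S|=j$, the coefficient of $x^S$ in $f_v$ is $\sqrt{j!}\,b_jv^S$. Hence
\[
\|Pf_v\|_2^2=\sum_{j=k}^Jj!\binom djd^{-j}b_j^2\longrightarrow\sum_{j=k}^Jb_j^2 .
\]
As functions of $v$, these coefficients are centred and uncorrelated, with variances $O(d^{-k})$. So the projection of $Pf_v$ onto any fixed subspace of dimension at most $n$ has expected squared norm $O(n/d^k)$. A linear estimator of finite risk has square-integrable weights $w_i$, and $P\hat f$ lies in the span of the $Pw_i$, which is independent of $v$. Thus
\[
\E\|\hat f-f_v\|_2^2\geq\E\|P\hat f-Pf_v\|_2^2\geq\sum_{j=k}^Jb_j^2-o(1),
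\]
uniformly over linear estimators. Letting $J\to\infty$ proves~\eqref{eq:tail}.

Now fix $\eta>0$, put $\xi:=\sqrt{(1+\eta)k}$, and take
\[
\varphi(z):=\varphi_\omega\bigl(\xi^{-1}\arcsin(\sin\xi z)\bigr).
\]
The inner function is $1$-Lipschitz, so $\varphi$ has modulus $\omega$. As $k\to\infty$, the variable $\xi Z$ becomes uniform modulo $2\pi$, and therefore
\[
\xi^{2\beta}\,\E\varphi(Z)^2\longrightarrow L^24^{\beta-1}\frac{(\pi/2)^{2\beta}}{2\beta+1}.
\]
We can write $\xi^\beta\varphi(z)=\sum_{l\geq1}a_l\sin(l\xi z)$, with bounded coefficients $a_l$ that do not depend on $k$. The squared modulus of the $j$th Hermite coefficient of $e^{\mathrm itz}$ is $e^{-t^2}t^{2j}/j!$. By the Chernoff bound, for some $c_\eta>0$,
\[
\xi^\beta\Bigl(\sum_{j<k}b_j^2\Bigr)^{1/2}\leq C\sum_{l\geq1}\mathbb P\{\mathrm{Poisson}(l^2\xi^2)<k\}^{1/2}\leq C\sum_{l\geq1}e^{-c_\eta l^2k}\longrightarrow0 .
\]
Since $r_k^2=L^24^{\beta-1}k^{-\beta}\,\E|Z|^{2\beta}$, we conclude that $r_k^{-2}\sum_{j\geq k}b_j^2\to(1+\eta)^{-\beta}c_\beta$ as $k\to\infty$. Choose $\eta$ so that this limit exceeds $c$, and apply~\eqref{eq:tail}.
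\end{proof}

\end{document}
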